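# Privacy, Welfare, and Fairness for Facility Location over Arbitrary Population Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism for placing a public facility cannot always choose the welfare-maximizing site, and somebody must bear the difference. Fish, Gonczarowski, Tang, and Vadhan measure this cost by the total loss in welfare and by the largest loss of any individual. They show that the latter cannot be small on all datasets, but that both can be small on nearly single-peaked datasets on a line. We ask what is possible when the $n$ agents are independent samples from an unknown and *arbitrary* distribution. Privacy, with parameter $\epsilon\le1$, is still required on all datasets.

For one facility in a convex body of fixed dimension, the optimal losses at a fixed small failure probability, for large odd $n$, have order $1/(\epsilon\sqrt n)$ for the worst-affected individual and $1/(\epsilon^2\sqrt n)$ in total. We also classify all problems with finitely many locations and outcomes. Each nontrivial one has a combinatorial *depth* $j$, and for large $n$ its optimal expected losses have order $1/(\epsilon n^{1/2^j})$ and $1/(\epsilon^2n^{1/2^j})$, with problem-dependent constants. At infinite depth the orders are $1$ and $1/\epsilon$. Each exponent $1/2,1/4,1/8,\dots$ occurs for one facility in some finite metric space. In all these settings a single mechanism attains both minimax rates.

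## 1 Introduction

Differential privacy (DP) [2] lowers the welfare of a public decision, and the loss need not be shared evenly. Fish, Gonczarowski, Tang, and Vadhan [1] study this effect in facility location. They compare a private placement with the optimal placement for the same agents in two ways.

- $\mathrm{SWDIFF}$ is the sum of the agents' losses in utility.
- $\mathrm{FAIR}$ is the largest loss of a single agent.

On an interval of length $m$, they prove that every private mechanism has $\mathrm{FAIR}\ge m/2$ with constant probability on some dataset. They obtain positive results for datasets close to a distribution that is single-peaked at its median, a condition they motivate by sampling agents from such a distribution. They ask whether single-peakedness is needed, what happens in other spaces, and whether approximate DP helps.

Consider the example behind their impossibility theorem. Two blocs sit at opposite ends of the interval, and their sizes differ by one. If each agent instead joins a bloc by a fair coin flip, the population is as far from single-peaked as it can be. Yet the margin is now about $\sqrt n$, and a private mechanism need pick the wrong end only with probability about $1/(\epsilon\sqrt n)$. This suggests that sampling alone might make privacy fair.

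We determine when it does, in Euclidean spaces and in all finite spaces. Throughout, the agents are i.i.d. from an arbitrary distribution $P$, which may depend on $n$ and is unknown to the mechanism. Our contributions are as follows.

1. **Optimal rates in Euclidean space, with no shape assumption.** For one facility in a convex body of fixed dimension, one mechanism is order-optimal for both $\mathrm{FAIR}$ and $\mathrm{SWDIFF}$. Even the *sum* of all $n$ losses tends to zero in probability.
2. **A classification of finite problems.** The optimal rates of every finite problem are determined by its depth, and the exponential mechanism attains both. Trees have depth 1. The graph $K_{2,3}$ has infinite depth, so fairness is impossible there even under sampling. Every depth in between occurs.
3. **An inequality from welfare to individual losses.** On a sampled population, small $\mathrm{SWDIFF}$ forces a small mean-square individual loss, whichever mechanism is used. This is the tool behind the first result.

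| Setting | $\mathrm{FAIR}$ | $\mathrm{SWDIFF}$ |
|---|---|---|
| Convex body of diameter $m$ and fixed dimension; failure probability $\beta$ | $\Theta\big(\frac{m}{\epsilon\beta\sqrt n}\big)$ | $\Theta\big(\frac{m}{\epsilon^2\beta\sqrt n}\big)$ |
| Finite problem of depth $j<\infty$; expectation | $\Theta\big(\epsilon^{-1}n^{-1/2^j}\big)$ | $\Theta\big(\epsilon^{-2}n^{-1/2^j}\big)$ |
| Finite problem of infinite depth; expectation | $\Theta(1)$ | $\Theta(1/\epsilon)$ |

*Table 1. Minimax losses over all $P$, for $\epsilon\le1$. The lower bounds in the first row assume that $n$ is odd and $1/(\epsilon\sqrt n)\le\beta\le c$, for a universal $c>0$. The other rows hold for large $n$, with constants depending on the problem. Upper bounds use pure DP. Lower bounds also hold for $(\epsilon,\delta)$-DP with $\delta\le10^{-5}\epsilon$.*

### 1.1 Related Work

**DP facility location and medians.** For constant $\epsilon$ and $\beta$, the first row of Table 1 has the order $m/\sqrt n$ that [1] obtains, up to a logarithm, at the sampling scale of its single-peaked family. The guarantees in [1] cover every dataset in that family and depend better on $\epsilon$ and $\beta$. Our lower bound shows that this better dependence cannot hold for arbitrary $P$.

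Worst-case welfare guarantees are known in finite metrics [4] and for the geometric median [5, 6]. Their bounds on total loss do not decrease with $n$. Guarantees on the distance to the median usually assume positive density near it [7, 8]. Our Euclidean mechanism uses the localization technique of private convex optimization [9, 10, 11]. The fast rates in that literature assume a growth condition, whereas we prove that sampling supplies one. The distributional effects of privacy on allocation problems are studied in [12, 13].

**Ties and private voting.** Hillebrand et al. [16] study the margins needed to select an election winner privately. Liu et al. [15] analyze the privacy that random votes give to deterministic rules. Xia [14] determines the probability of ties when every voter type has probability bounded away from zero. Our exponents $1/4,1/8,\dots$ come from the remaining case, in which some groups form a vanishing share of the population. They resemble the exponents in Sturm's error bounds [22].

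**Stability of optimizers.** Theorem 3.5 is related to the isolation lemma [19] and to winner-gap bounds [20]. Its closest predecessor is due to Caponnetto and Rakhlin [17]. They show that almost-minimizers of empirical risk over a Donsker class have vanishing $L_2$ diameter, with a power rate under further assumptions. Kur et al. [18] treat least squares over convex classes. We need a finite-sample statement that holds at all scales at once. Our proof uses partial resampling, a standard device in the study of random optimization [21].

## 2 Model and Preliminaries

### 2.1 Facility Location Framework

**Definition 2.1 (Problem).** A *problem* consists of a set $X$ of agent locations, a set $Y$ of outcomes, and a utility function $u:X\times Y\to[-m,0]$. A *dataset* $D=(x_1,\dots,x_n)$ is viewed as a multiset. The welfare of $y$ is $W_D(y)=\sum_iu(x_i,y)$. We write $T=\mathcal T(D)$ for a maximizer, with ties broken by any fixed rule. We write $D\sim P^n$ when the agents are i.i.d. from $P$.

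For one facility in a metric space $V$, take $X=Y=V$ and $u=-\mathrm{dist}$. For several facilities, an outcome is a set of sites and each agent uses the nearest one. We always assume that $Y$ is finite, or is a compact metric space with $u(x,\cdot)$ continuous.

A problem is *finite* if $X$ and $Y$ are finite. In that case we discard outcomes one at a time until no remaining outcome is weakly preferred to another at every location. This does not affect the optimal losses. We assume that at least two outcomes remain, since otherwise the losses are zero.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for every event $S$ and all datasets $D,D'$ that differ in one agent. It is $\epsilon$-DP if $\delta=0$. Throughout, $0<\epsilon\le1$ and $k=\lceil1/\epsilon\rceil$. We call a mechanism *weakly private* if it is $(\epsilon,10^{-5}\epsilon)$-DP. Our lower bounds use a standard consequence of group privacy.

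**Lemma 2.2.** Let $\mathcal M$ be weakly private, let $D,D'$ differ in at most $4k$ agents, and let $S\cup S'=Y$. Then
$$\Pr[\mathcal M(D)\in S]+\Pr[\mathcal M(D')\in S']\ge e^{-9}.$$

*Proof.* Apply the definition at most $4k\le8/\epsilon$ times to the event $Y\setminus S\subseteq S'$. This gives $\Pr[\mathcal M(D')\in S']\ge e^{-8}(1-\Pr[\mathcal M(D)\in S])-8\cdot10^{-5}$. Finally, $e^{-8}-8\cdot10^{-5}>e^{-9}$. ∎

### 2.3 Measures of fairness and social welfare

**Definition 2.3 ([1]).** The loss of agent $i$ under outcome $y$ is $L_i(y)=u(x_i,T)-u(x_i,y)$. Set
$$\mathrm{SWDIFF}(D,y)=\sum_iL_i(y),\qquad \mathrm{FAIR}(D,y)=\max_iL_i(y).$$
When the arguments are omitted, $y$ is the mechanism's output. Probabilities are then over both the sample and the mechanism.

The benchmark $T$ is the exact optimum for the agents actually present, rather than the optimum for $P$.

## 3 Overview of results and proofs

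**Theorem 3.1 (Euclidean space).** There are universal constants $C,c>0$ such that the following holds for one facility in any convex body $V\subset\mathbb R^d$ of diameter $m$.

(a) For every $n$ and $\beta\in(0,1)$ there is an $\epsilon$-DP mechanism such that, for every $P$, with probability at least $1-\beta$,
$$\mathrm{FAIR}\le\frac{Cmd}{\epsilon\beta\sqrt n}\quad\text{and}\quad\mathrm{SWDIFF}\le\frac{Cmd^2}{\epsilon^2\beta\sqrt n}.$$

(b) If $n$ is odd and $1/(\epsilon\sqrt n)\le\beta\le c$, there is a $P$ under which every weakly private mechanism has, with probability greater than $\beta$,
$$\mathrm{FAIR}\ge\frac{cm}{\epsilon\beta\sqrt n}\quad\text{and}\quad\mathrm{SWDIFF}\ge\frac{cm}{\epsilon^2\beta\sqrt n}.$$

In other spaces the rate can be slower. Suppose that almost everyone belongs to one of two equally likely, opposed blocs, and that both blocs are indifferent between two compromise sites. A minority of size about $\sqrt n$ can outweigh the margin between the blocs and force a compromise. The choice between the two compromise sites then depends on the margin within the minority, which is only about $n^{1/4}$. The next definition counts how often this can be repeated.

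For a finite problem, let $u_y=(u(x,y))_{x\in X}$. For $w\in\mathbb R^X_{\ge0}$, let $O(w)$ be the set of outcomes maximizing $w\cdot u_y$. A location $x$ is *indifferent on* $O\subseteq Y$ if $u(x,\cdot)$ is constant on $O$.

**Definition 3.2 (Depth).** A *cascade* of length $l$ is a sequence of nonzero vectors $w_1,\dots,w_l\in\mathbb R^X_{\ge0}$ such that

- $O(w_1)\supseteq\dots\supseteq O(w_l)$ and $|O(w_l)|\ge2$;
- for each $i<l$, every location in the support of $w_i$ is indifferent on $O(w_{i+1})$.

The *depth* of the problem is the supremum of the lengths of its cascades. It is at least 1 by Lemma 6.1.

**Theorem 3.3 (Classification of finite problems).** Fix a finite problem of depth $j$. Put $\psi=\epsilon^{-1}n^{-1/2^j}$ if $j<\infty$, and $\psi=1$ if $j=\infty$. There are $C,c>0$, depending only on the problem, such that for every $\epsilon\le1$ and all sufficiently large $n$:

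(a) The exponential mechanism satisfies $\mathbb E\,\mathrm{FAIR}\le C\psi$ and $\mathbb E\,\mathrm{SWDIFF}\le C\psi/\epsilon$ for every $P$.

(b) For some $P$, every weakly private mechanism has $\mathbb E\,\mathrm{FAIR}\ge c\psi$ and $\mathbb E\,\mathrm{SWDIFF}\ge c\psi/\epsilon$.

*Proof sketch (see Section 6).* The exponential mechanism is likely to err only near a tie. We round a near tie to an exact one, delete the agents who care about it, and repeat. This produces a cascade. Each step imposes a linear constraint on the numbers of agents at the various locations. The constraints form a triangular system, so their probability bounds multiply. Conversely, a longest cascade gives a hard population with groups of sizes $n,n^{1/2},n^{1/4},\dots$.

**Theorem 3.4 (Every depth occurs).** For each integer $j\ge1$, there is a metric space with $6j$ points in which locating one facility has depth exactly $j$. Locating one facility on the vertices of a tree has depth 1, and on the vertices of $K_{2,3}$ it has infinite depth. Locating $q\ge2$ facilities in a finite metric space with more than $q$ points has infinite depth.

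Near ties are unavoidable in a continuous space, so Theorem 3.1 needs a different argument. Let $\overline W(y)=\mathbb E\,W_D(y)$, and define
$$G(D)=\max_{y,y'}\big[(W_D-\overline W)(y)-(W_D-\overline W)(y')\big],\qquad R=m\sqrt n+\mathbb E\,G(D).$$
Also let $b(y)=\sup_x|u(x,T)-u(x,y)|\le m$.

**Theorem 3.5 (Welfare controls individual losses).** There is a universal $C$ such that, for every problem, every $P$, and every $\beta\in(0,1)$, with probability at least $1-\beta$ over $D\sim P^n$,
$$\sum_iL_i(y)^2\le\frac{CR}{\beta}\big(\mathrm{SWDIFF}(D,y)+b(y)\big)\qquad\text{for all }y\in Y.$$

*Proof sketch (see Section 4).* Suppose that a nearly optimal outcome treats many agents differently from $T$. Resampling a few agents then raises the expected optimal welfare quickly, because we may choose the better of two outcomes whose welfares fluctuate differently. But resampling preserves the distribution of the dataset. A maximal inequality shows that such quick gains are rare.

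In Euclidean space, this inequality implies that the welfare loss grows quadratically with distance outside a small ball around $T$. We exploit that growth by running the exponential mechanism on shrinking regions.

## 4 Welfare controls individual losses

We use Hopf's maximal ergodic inequality [23]. If a Markov operator $Q$ preserves a probability measure, $g$ is integrable, and $M>0$, then
$$\Pr\Big[\sup_{a\ge1}\frac1a\sum_{i=0}^{a-1}Q^ig>M\Big]\le\frac{\mathbb E\,g_+}{M}.$$

*Proof of Theorem 3.5.* Fix $y_0\in Y$ and replace $u(x,y)$ by $u(x,y)-u(x,y_0)$. This changes neither the losses nor $G$, and it ensures that $|W_D(y)-\overline W(y)|\le G(D)$ for all $y$. Let $h(D)=\max_yW_D(y)$.

For $s\ge0$, form $D_s$ by replacing each agent independently, with probability $p=1-e^{-s}$, by a fresh sample from $P$. The operators $Q_sg(D)=\mathbb E[g(D_s)\mid D]$ preserve $P^n$ and satisfy $Q_sQ_{s'}=Q_{s+s'}$. For every outcome $z$,
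$$\mathbb E[W_{D_s}(z)\mid D]=(1-p)W_D(z)+p\overline W(z)\ge W_D(z)-pG(D).\tag{1}$$

**Step 1: Quick gains are rare.** Let $M=2R/\beta$. We claim that with probability at least $1-\beta$,
$$G(D)\le M\qquad\text{and}\qquad Q_sh(D)-h(D)\le sM\ \text{ for all }s>0.\tag{2}$$

Fix $\eta>0$ and put $g=(Q_\eta h-h)/\eta$. Then $\mathbb Eg=0$, and (1) with $z=T$ gives $g\ge-G$. Hence $\mathbb Eg_+=\mathbb Eg_-\le R$. Moreover,
$$\frac1a\sum_{i=0}^{a-1}Q_\eta^ig=\frac{Q_{a\eta}h-h}{a\eta}.$$
By Hopf's inequality, the probability that the second condition fails at some multiple of $\eta$ is at most $\beta/2$. These events increase along $\eta=1,\frac12,\frac14,\dots$, and $Q_sh(D)$ is continuous in $s$. So the same bound covers all $s>0$. Markov's inequality gives $\Pr[G>M]\le\beta/2$, which proves the claim.

**Step 2: Large individual losses produce quick gains.** Fix $D$ satisfying (2) and an outcome $y$. Write $f=u(\cdot,T)-u(\cdot,y)$, $\Delta=\mathrm{SWDIFF}(D,y)$, and $b=b(y)$. We may assume $b>0$. Let
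$$U=\sum_i\mathbb E_{x\sim P}\big(f(x)-f(x_i)\big)^2.$$
Then $U\ge\sum_i(L_i-\mathbb E_Pf)^2\ge\sum_iL_i^2-\Delta^2/n$. Since $\Delta\le mn$,
$$\sum_iL_i^2\le U+m\Delta.\tag{3}$$

Take $0<p\le1/2$, so that $s\le2p$. Let $Z$ be $W_{D_s}(T)-W_{D_s}(y)$ minus its mean. Two centered variables with difference $Z$ have expected maximum $\frac12\mathbb E|Z|$. Applying (1) to $T$ and $y$ therefore gives
$$Q_sh(D)\ge h(D)-\Delta-pG(D)+\tfrac12\mathbb E|Z|.$$
By (2), $\mathbb E|Z|\le2\Delta+6pM$.

The variable $Z$ is a sum of independent centered terms bounded by $2b$. Its variance $v$ is at least $p(1-p)U\ge pU/2$, and $\mathbb EZ^4\le3v^2+4b^2v$. Hölder's inequality gives $v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. It follows that $v\le3(\mathbb E|Z|)^2+2b\,\mathbb E|Z|$, and so $\sqrt v\le2\mathbb E|Z|+b$. With $A=4\Delta+b$, we obtain
$$\sqrt{pU/2}\le A+12pM\qquad\text{for all }0<p\le\tfrac12.$$

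If $A\le6M$, the choice $p=A/(12M)$ gives $U\le96MA$. If $A>6M$, then $U\le4nm^2\le M^2\le MA$. Together with (3), this proves the theorem. ∎

One consequence is that almost all agents can be protected even when $\mathrm{FAIR}$ cannot be made small. Recall that the *exponential mechanism* [3] selects $y$ with probability proportional to $\exp(\epsilon W_D(y)/(2m))$. It is $\epsilon$-DP and satisfies
$$\Pr[\text{output}=y\mid D]\le\exp\big(-\epsilon\,\mathrm{SWDIFF}(D,y)/(2m)\big).\tag{4}$$

**Corollary 4.1.** Suppose $2\le|Y|<\infty$. For every $X$ and $P$, with probability at least $1-\beta$, the exponential mechanism satisfies
$$\frac1n\sum_iL_i^2=O\Big(\frac{m^2\sqrt{\ln|Y|}\,\ln(|Y|/\beta)}{\epsilon\beta\sqrt n}\Big).$$

*Proof.* Hoeffding's inequality gives $R=O(m\sqrt{n\ln|Y|})$. By (4), $\mathrm{SWDIFF}\le(2m/\epsilon)\ln(2|Y|/\beta)$ except with probability $\beta/2$. Apply Theorem 3.5 with $\beta/2$. ∎

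## 5 Optimal mechanism in Euclidean space

In this section, $F(\ell)=\sum_i\|x_i-\ell\|$ and all constants are universal. We first derive the growth condition. Let $K=K(D)$ be the least $K\in[0,\infty]$ such that
$$\|\ell-T\|^2\le K\big(\mathrm{SWDIFF}(D,\ell)+\|\ell-T\|\big)\qquad\text{for all }\ell\in V.\tag{5}$$

**Lemma 5.1.** There is a $\kappa=O(m/\sqrt n)$ such that $\Pr[K>a]\le\kappa/a$ for every $P$ and every $a>0$.

*Proof.* By Schoenberg's theorem [24], there is a map $\phi$ from $\mathbb R^d$ to a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|$. Thus $u(x,y)-u(x,y')$ equals $2\langle\phi(x),\phi(y)-\phi(y')\rangle$ plus a term independent of $x$. Hence
$$G\le2\sqrt m\,\Big\|\sum_i\big(\phi(x_i)-\mathbb E_P\phi\big)\Big\|.$$
Since $\mathbb E_P\|\phi-\mathbb E_P\phi\|^2\le m/2$, we get $\mathbb EG\le m\sqrt{2n}$ and $R\le3m\sqrt n$.

Fix $\ell$. Let $r=\|\ell-T\|$, let $z=(\ell+T)/2$, and let $s_i=(\|x_i-T\|+\|x_i-\ell\|)/2$. The parallelogram law gives
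$$s_i^2-\|x_i-z\|^2=(r^2-L_i^2)/4\ge0.$$
Since $s_i+\|x_i-z\|\le2m$, it follows that $s_i-\|x_i-z\|\ge(r^2-L_i^2)/(8m)$. Summing over $i$ and using $F(z)\ge F(T)$ gives
$$nr^2\le\sum_iL_i^2+4m\,\mathrm{SWDIFF}(D,\ell).$$
As $b(\ell)\le r$, Theorem 3.5 now gives $\Pr[K>\kappa/\beta]\le\beta$ for every $\beta\in(0,1)$. ∎

### 5.1 Mechanism construction

Set $\rho=C_0d\kappa/(\epsilon\beta)$, where $C_0$ is a large constant. For $t\ge0$ let $r_t=m2^{-t}$. Let $t^*$ be the first index with $r_{t^*}\le\rho$, and put
$$\epsilon_t=\tfrac\epsilon6\,2^{-|t-t^*|/2}.$$

**Definition 5.2 (Shrinking exponential mechanism).** Start with $B_0=V$. In round $t=0,1,\dots$:

1. Sample $z_t\in B_t$ with density proportional to $\exp(-\epsilon_tF(z)/(2r_t))$.
2. Set $B_{t+1}=\{z\in B_t:\|z-z_t\|\le r_t/4\}$.

Output the unique point of $\bigcap_tB_t$.

Each $B_t$ is a convex body of diameter at most $r_t$. One may stop once $r_t\le m/n^2$ and output any point of $B_t$. This takes $O(\log n)$ rounds and changes the bounds only by a constant factor.

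**Lemma 5.3.** The mechanism is $\epsilon$-DP.

*Proof.* Changing one agent changes $F$ by a 2-Lipschitz function, whose oscillation on $B_t$ is at most $2r_t$. Given the earlier rounds, round $t$ is therefore $\epsilon_t$-DP. Since $\sum_t\epsilon_t<\epsilon$, composition gives the claim. ∎

### 5.2 Upper bounds on loss

*Proof of Theorem 3.1(a).* Let $g_t=\frac{\epsilon_t}{2r_t}(F-\min_{B_t}F)$ and $E_t=g_t(z_t)$.

**Step 1: The good event.** If $z^*$ minimizes $F$ on $B_t$, convexity gives $g_t((z+z^*)/2)\le g_t(z)/2$. A change of variables yields $\int_{B_t}e^{-g_t/2}\le2^d\int_{B_t}e^{-g_t}$. Thus $\mathbb E[e^{E_t/2}\mid D]\le2^d$, and so $\mathbb E[(E_t+1)^{16}\mid D]=O(d^{16})$. Define
$$\Lambda=d+\sup_t\,(E_t+1)2^{-|t-t^*|/4}.$$
Bounding the sixteenth power of the supremum by a sum gives $\mathbb E[(\Lambda/d)^{16}\mid D]\le C_1$. By Markov's inequality and Lemma 5.1,
$$\Pr\big[K(\Lambda/d)^8>a\big]\le\mathbb E\min\{1,C_1K^2/a^2\}\le\int_0^1\frac{\sqrt{C_1}\,\kappa}{a\sqrt v}\,dv=\frac{2\sqrt{C_1}\,\kappa}{a}.$$
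Take $a=\rho\epsilon/(384d)$ and $C_0=768\sqrt{C_1}$. Then, with probability at least $1-\beta$,
$$\frac{192K\Lambda}{\epsilon}\le\frac\rho2\Big(\frac d\Lambda\Big)^7.\tag{6}$$
Assume (6) from now on.

**Step 2: Fairness.** If $T$ lies in every $B_t$, both losses are zero. Otherwise let $\tau$ satisfy $T\in B_\tau\setminus B_{\tau+1}$. Then $r_\tau/4<\|z_\tau-T\|\le r_\tau$ and $\mathrm{SWDIFF}(D,z_\tau)=2r_\tau E_\tau/\epsilon_\tau$. Inequality (5) gives $r_\tau\epsilon_\tau\le32K(E_\tau+1)$. Hence
$$r_\tau2^{-3|\tau-t^*|/4}\le\frac{192K\Lambda}{\epsilon}\le\frac\rho2\Big(\frac d\Lambda\Big)^7.\tag{7}$$
If $\tau<t^*$, the left side is at least $r_{t^*}>\rho/2$. This is impossible because $\Lambda\ge d$. So $\tau\ge t^*$. Both $T$ and the output lie in $B_\tau$, and therefore $\mathrm{FAIR}\le r_\tau\le\rho$.

**Step 3: Welfare.** Since $z_t\in B_{t+1}$,
$$\mathrm{SWDIFF}=\sum_{t\ge\tau}\Big(\min_{B_{t+1}}F-\min_{B_t}F\Big)\le\sum_{t\ge\tau}\frac{2r_tE_t}{\epsilon_t}\le\frac{12\Lambda r_{t^*}}{\epsilon}\sum_{t\ge\tau}2^{-(t-t^*)/4}.$$
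The left side of (7) equals $r_{t^*}2^{-7(\tau-t^*)/4}$. Thus
$$r_{t^*}2^{-(\tau-t^*)/4}=r_{t^*}^{6/7}\big(r_{t^*}2^{-7(\tau-t^*)/4}\big)^{1/7}\le\rho d/\Lambda.$$
Summing the geometric series gives $\mathrm{SWDIFF}=O(\rho d/\epsilon)$. ∎

### 5.3 Information-theoretic lower bounds on loss

The hard population has two large blocs and about $\beta\sqrt n$ agents between them.

*Proof of Theorem 3.1(b).* Identify a longest segment in $V$ with $[0,m]$. All agents will lie on it. Projecting the output onto the segment harms no agent, so assume the output lies there too.

Let $\bar t=C_2\beta\sqrt n$, where $C_2\ge24$ is a large constant, and take $c\le1/(2C_2)$. Under $P$, an agent is uniform on $(0,m)$ with probability $\bar t/n$. Otherwise the agent is at $0$ or $m$ with equal probability. By Chebyshev's inequality, the number $t$ of interior agents lies in $[\bar t/2,2\bar t]$ with probability at least $1/2$. In that case $6k\le t\le\sqrt n$.

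Condition on such a $t$ and on the interior positions $y_1<\dots<y_t$. For $1\le a\le t$, let $D_a$ be the dataset with $(n+1)/2-a$ agents at $0$. Its optimum is the median $y_a$. The number of agents at $0$ is $\mathrm{Bin}(n-t,1/2)$, and each of these values is within $\sqrt n$ of its mean. So each $D_a$ has conditional probability at least $c_2/\sqrt n$, for a universal $c_2>0$.

For $a\le t-3k$, let $g_a=y_{a+2k}-y_{a+k}$ and $\theta_a=(y_{a+k}+y_{a+2k})/2$. On $D_a$, an output of at least $\theta_a$ has
$$\mathrm{FAIR}\ge g_a/2\qquad\text{and}\qquad\mathrm{SWDIFF}\ge kg_a.\tag{8}$$
The first bound is the loss of the median agent. The second holds because $F$ has slope at least $2k+1$ to the right of $y_{a+k}$. Symmetrically, (8) holds on $D_{a+3k}$ for any output of at most $\theta_a$. These datasets differ in $3k$ agents. By Lemma 2.2, the two probabilities of (8) sum to at least $e^{-9}$.

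Call $a$ *wide* if $g_a\ge km/(2(t+1))$. This implies $g_a\ge m/(6\epsilon\bar t)$, so for wide $a$ the bounds (8) have the size claimed in the theorem. Given $t$, the ratio $g_a/m$ has distribution $\mathrm{Beta}(k,t+1-k)$. Its mean is $k/(t+1)$, and its second moment is at most twice its squared mean. By the Paley–Zygmund inequality, $a$ is wide with probability at least $1/8$. The expected number of wide indices is thus at least $t/16\ge\bar t/32$.

Each dataset belongs to at most two pairs $(D_a,D_{a+3k})$. The claimed losses therefore occur with probability at least
$$\frac12\cdot\frac12\cdot\frac{\bar t}{32}\cdot\frac{c_2e^{-9}}{\sqrt n}=\frac{c_2e^{-9}C_2}{128}\,\beta.$$
This exceeds $\beta$ when $C_2$ is large enough. ∎

## 6 Classification of finite problems

In this section, constants may depend on the problem, but not on $n$, $\epsilon$, or $P$. We write $N\in\mathbb Z^X_{\ge0}$ for the numbers of agents at the locations, and $\mu=nP$ for its mean. Let $\gamma$ be the least nonzero value of $|u(x,y)-u(x,y')|$.

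**Lemma 6.1.** For every $O\subseteq Y$ with $|O|\ge2$, there is a strictly positive vector $v$ for which at least two outcomes maximize $v\cdot u_y$ over $y\in O$.

*Proof.* Otherwise the maximizer is unique and locally constant on the open positive orthant, and hence constant there. That outcome is then weakly preferred to the others in $O$ at every location, which we have excluded. ∎

### 6.1 Upper bounds on loss

Let $\mathrm{gap}(D)\ge0$ be the difference in welfare between the best two outcomes.

**Lemma 6.2 (Near ties).** If the depth is $j<\infty$, then for every $P$ and every $t\ge1$,
$$\Pr[\mathrm{gap}(D)\le t]=O\big(t\,n^{-1/2^j}\big).$$

*Proof.* We may assume that $n$ is large. By Chernoff bounds, there is a $\lambda=\Theta(\ln n)$ such that, except with probability $O(1/n)$,
$$\mu_x/2-\lambda\le N_x\le2\mu_x+\lambda\qquad\text{for all }x.\tag{9}$$
Let $x_*$ be a location with the largest mean, $\mu_*\ge n/|X|$.

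Hoffman's bound [25] states that the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the point's largest violation. We apply it in the $\ell_1$ norm, with a common constant $H\ge1$, to the finitely many cones
$$\mathcal C(O,A)=\{v\ge0:\ v_x=0\text{ for }x\in A,\ \ v\cdot(u_z-u_y)\le0\text{ for }y\in O,\ z\in Y\}.$$

**Step 1: A near tie produces a cascade.** Suppose (9) holds and $\mathrm{gap}(D)\le t$, with best two outcomes $y,y'$. There is a $v_0\in\mathcal C(\{y,y'\},\emptyset)$ with $\|N-v_0\|_1\le\tau_0:=Ht$.

Suppose we have $v_i\ne0$ with $\|N-v_i\|_1\le\tau_i$. Let $A_i$ be the nonempty set of locations that are not indifferent on $O(v_i)$, and let $\nu_i=\max_{x\in A_i}\mu_x$. The vector $v_i$ violates the constraints of $\mathcal C(O(v_i),A_i)$ by at most $2\nu_i+\lambda+\tau_i$. So this cone contains a vector $v_{i+1}$ with
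$$\|N-v_{i+1}\|_1\le\tau_{i+1}:=2H(\tau_i+\nu_i+\lambda).$$

The sets $O(v_i)$ and $A_i$ increase with $i$. As long as its terms are nonzero, the reversed sequence $v_i,\dots,v_0$ is a cascade. The process therefore reaches $v_l=0$ for some $l\le j$, and then $\tau_l\ge n$.

For each $i<l$, choose $p_i\in A_i$ with mean $\nu_i$, taking $p_i=x_*$ if $x_*\in A_i$. Choose $f_i=u_z-u_{z'}$ with $z,z'\in O(v_i)$ and $f_i(p_i)\ne0$. Then $f_i$ vanishes outside $A_i$, and $f_i\cdot v_i=0$. Hence
$$|f_i\cdot N|\le m\tau_i.\tag{10}$$

The list $(A_i,p_i,f_i)_{i<l}$ has $O(1)$ possible values. By a union bound, it suffices to fix a list that can arise and bound the probability of (10). The numbers $\nu_i$ and $\tau_i$ are then deterministic.

**Step 2: The constraints are triangular.** Let $C_3=32m|X|/\gamma$, and call $i$ *active* if $\nu_i>C_3\tau_i$. We claim that
$$\Pr[(10)\text{ holds for all }i<l]=O\Big(\prod_{i\text{ active}}\min\{1,\tau_i/\sqrt{\nu_i}\}\Big).\tag{11}$$

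The vector $N$ is distributed as independent Poisson variables with means $\mu_x$, conditioned on having sum $n$. The conditioning event has probability $\Theta(1/\sqrt n)$. Every value of the Poisson variable at $x_*$ has probability $O(1/\sqrt n)$. So the joint probabilities of $(N_x)_{x\ne x_*}$ are at most a constant times those of independent Poisson variables. We work with the latter, substituting $N_{x_*}=n-\sum_{x\ne x_*}N_x$ in (10).

We assign to each active $i$ a *pivot*. This is a location other than $x_*$ whose mean exceeds $\tau_i$ and is $\Omega(\nu_i)$, and whose coefficient in constraint $i$ has absolute value at least $\gamma$ after the substitution.

- If $x_*\notin A_i$, the pivot is $p_i$.
- If $x_*\in A_i$, then $\nu_i=\mu_*$ and $i$ is the last active index. Take a dataset satisfying (9) that produces the list. It has $|f_i(x_*)|N_{x_*}\ge\gamma\mu_*/4$, whereas $|f_i\cdot N|\le\gamma\mu_*/8$. So some $x$ with $f_i(x)f_i(x_*)<0$ has $N_x\ge\gamma\mu_*/(8m|X|)$. By (9), $\mu_x\ge\mu_*/C_3>\tau_i$. We take this $x$ as the pivot. Its coefficient is $f_i(x)-f_i(x_*)$.

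For $i\ge1$, every location in $A_{i-1}$ has mean at most $\nu_{i-1}\le\tau_i$. Hence the constraints preceding an active constraint involve neither its pivot nor $x_*$.

Reveal the non-pivot counts first, and then the pivot counts in increasing order of $i$. Active constraint $i$ confines its pivot count to $O(\tau_i)$ values, each of probability $O(1/\sqrt{\nu_i})$. This proves (11).

**Step 3: The product telescopes.** Put $q_i=\min\{1,\tau_i/\sqrt{\tau_{i+1}}\}$. Suppose that $\max\{\tau_i,\nu_i\}\ge\lambda$, as is always the case for $i\ge1$. If $i$ is active, then $\tau_{i+1}=O(\nu_i)$. If $i$ is inactive, then $\tau_{i+1}=O(\tau_i)$ and $q_i=\Omega(1)$. In both cases, index $i$ contributes a factor $O(q_i)$ to (11).

If the supposition holds for all $i<l$, then (11) is at most a constant times
$$\prod_{i<l}q_i\le\prod_{i<l}\Big(\frac{\tau_i}{\sqrt{\tau_{i+1}}}\Big)^{1/2^i}=\tau_0\,\tau_l^{-1/2^l}\le Ht\,n^{-1/2^j}.$$
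Otherwise it fails at $i=0$. Then $\tau_1\le6H\lambda<n$, so $l\ge2$. The same calculation starting at $i=1$ gives the bound
$$O\big(\tau_1\tau_l^{-1/2^{l-1}}\big)=O\big(\lambda n^{-2/2^j}\big)=O\big(n^{-1/2^j}\big).\qquad∎$$

*Proof of Theorem 3.3(a).* Every $y\ne T$ has $\mathrm{SWDIFF}(D,y)\ge\mathrm{gap}(D)$. By (4) and the inequality $se^{-\epsilon s/(4m)}\le4m/\epsilon$,
$$\mathbb E\,\mathrm{FAIR}\le m|Y|\,\mathbb Ee^{-\epsilon\,\mathrm{gap}/(4m)},\qquad\mathbb E\,\mathrm{SWDIFF}\le\frac{4m|Y|}{\epsilon}\,\mathbb Ee^{-\epsilon\,\mathrm{gap}/(4m)}.$$
The expectation on the right is at most 1, which settles infinite depth. For finite depth, Lemma 6.2 bounds it by
$$\int_0^\infty\frac{\epsilon}{4m}e^{-\epsilon t/(4m)}\,O\big((1+t)n^{-1/2^j}\big)\,dt=O(\psi).\qquad∎$$

### 6.2 Information-theoretic lower bounds on loss

*Proof of Theorem 3.3(b).* We choose large constants $C_4$, $C_5$, and $\Gamma$, in that order.

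**Step 1: The population.** We construct a cascade $w_1,\dots,w_l$ of probability vectors, with $O_i=O(w_i)$, such that some location in the support of $w_l$ is not indifferent on $O_l$. We also choose positive reals $n_1,\dots,n_l$ summing to $n$.

- *Finite depth.* Take any cascade of length $l=j$. It has the required property, since otherwise repeating $w_l$ would lengthen it. Set $n_{i+1}=\Gamma\sqrt{n_i}$.
- *Infinite depth.* In a cascade longer than $|Y|$, two consecutive optimal sets agree. So there is a $w_1$ with $|O(w_1)|\ge2$ whose support is indifferent on $O(w_1)$. Apply Lemma 6.1 to $O(w_1)$ to obtain $v$, and let $w_2$ be proportional to $w_1+\eta v$ for a small $\eta>0$. Then $w_1,w_2$ is a cascade and $w_2$ has full support. Set $l=2$ and $n_2=\Gamma k^2$.

Let $\mu=\sum_in_iw_i$, $P=\mu/n$, and $\sigma=\sqrt{n_l}$. For large $n$ we have $n_{i+1}\le n_i/2$ and $\sigma\ge\sqrt\Gamma\,k$. In both cases, $k/\sigma=\Theta(\psi)$.

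A location $z$ that is not indifferent on $O_l$ lies outside the supports of $w_1,\dots,w_{l-1}$. It therefore has mean $\sigma^2w_l(z)$. All outcomes in $O_l$ tie under $w_l$, so the support of $w_l$ contains locations $x,x'$ with opposite strict preferences over some pair in $O_l$. In particular, $g(y)=u(x,y)-u(x',y)$ is not constant on $O_l$.

Condition on all counts other than $N_x$ and $N_{x'}$. By Chebyshev's inequality, with probability at least $1/2$,
$$|N_z-\mu_z|\le C_4\sqrt{\mu_z}\ \ (z\ne x,x'),\qquad|N_x+N_{x'}-\mu_x-\mu_{x'}|\le C_4\sigma.$$
Assume this. Let $W_t(y)$ be the welfare when $N_x=t$, extended to real $t$. It is affine in $t$ with slope $g(y)$. Let $I=[\mu_x-C_5\sigma,\ \mu_x+C_5\sigma]$.

**Step 2: For $t\in I$, every optimal outcome lies in $O_l$.** Take $y^\circ\in O_l$ and $y\notin O_l$, and let $i$ be the first index with $y\notin O_i$. Since $y^\circ$ is optimal under every vector in the cascade,
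$$\mu\cdot(u_{y^\circ}-u_y)\ge c_3n_i,$$
where $c_3>0$ depends only on the cascade. We compare this with the deviation of $W_t(y^\circ)-W_t(y)$ from $\mu\cdot(u_{y^\circ}-u_y)$. The implied constants below do not depend on $\Gamma$.

- If $i=1$, the deviation is $O(\sqrt n)$, while $n_1\ge n/2$.
- If $i\ge2$ and the depth is finite, both outcomes lie in $O_{i-1}$. So the supports of $w_1,\dots,w_{i-2}$ are indifferent between them. All other locations have mean at most $2n_{i-1}$, and the deviation is $O(\sqrt{n_{i-1}})=O(n_i/\Gamma)$.
- If $i=2$ and the depth is infinite, the support of $w_1$ is indifferent between them. The deviation is $O(\sigma)=O(n_2/\sqrt\Gamma)$.

For large $\Gamma$ and $n$, it follows that $W_t(y^\circ)>W_t(y)$.

**Step 3: The optimum changes within $I$.** For $y,y'\in O_l$,
$$W_t(y)-W_t(y')=(t-\mu_x)\big(g(y)-g(y')\big)+O(\sigma),$$
where the implied constant depends on neither $C_5$ nor $\Gamma$. For large $C_5$, an optimum at the left end of $I$ minimizes $g$ on $O_l$, and an optimum at the right end maximizes it. So no outcome is optimal at both ends.

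The convex piecewise linear function $h(t)=\max_yW_t(y)$ therefore has a breakpoint $t_0\in I$. Its slope increases there by at least $c_4$, the least nonzero difference between values of $g$.

**Step 4: A private mechanism errs near the breakpoint.** For every integer $s$ with $|s-t_0|\le k$ and every outcome $y$,
$$\sum_{t=s\pm2k}\big(h(t)-W_t(y)\big)\ge h(s-2k)+h(s+2k)-2h(s)\ge c_4k.$$
Thus every outcome has $\mathrm{SWDIFF}\ge c_4k/2$ on at least one of the two datasets with $N_x=s\pm2k$. These datasets differ in $4k$ agents, so Lemma 2.2 applies.

Conditionally, $N_x$ is binomial with $\Theta(\sigma^2)$ trials, a fixed success probability in $(0,1)$, and mean within $C_4\sigma$ of $\mu_x$. For large $\Gamma$, the local limit theorem shows that every integer within $(C_5+3)\sigma$ of $\mu_x$ has probability $\Omega(1/\sigma)$. This includes all the values $s\pm2k$. There are at least $2k$ choices of $s$, and each dataset is used at most twice. Hence
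$$\Pr[\mathrm{SWDIFF}\ge c_4k/2]=\Omega(k/\sigma)=\Omega(\psi).$$
This gives the bound on $\mathbb E\,\mathrm{SWDIFF}$. Whenever $\mathrm{SWDIFF}>0$, some agent loses at least $\gamma$, which gives the bound on $\mathbb E\,\mathrm{FAIR}$. ∎

### 6.3 Spaces of every depth

*Proof of Theorem 3.4.* In a tree, total distance is convex along paths, so the optimal vertices form a subtree. An optimal set with at least two vertices therefore contains an edge. No vertex is equidistant from the ends of an edge, so there is no cascade of length 2.

In $K_{2,3}$, let $w$ be uniform on the three vertices of degree two. The other two vertices form $O(w)$, and all three locations are indifferent between them. Thus $w,w,\dots$ gives cascades of every length. For $q\ge2$ facilities, the same holds for a point mass $w$ at $x$, whose optimal outcomes are all the $q$-sets containing $x$.

Now fix $j\ge1$. For each *level* $a\in\{1,\dots,j\}$, take two *sites* $y_a^+,y_a^-$ and four *homes*, two of each sign. Agents and the facility may be at any of these $6j$ points. The distance from a home of level $a$ and sign $s\in\{\pm1\}$ to the site $y_{a'}^{s'}$ is
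$$15\ \text{ if }a'<a,\qquad13-ss'\ \text{ if }a'=a,\qquad13\ \text{ if }a'>a.$$
Distances between sites are distinct numbers in $(10,11)$, and distances between homes are distinct numbers in $(19,20)$. All nonzero distances lie in $[10,20]$, so this is a metric.

*The depth is at least $j$.* Let $w_a$ be uniform on the homes of level $a$. Its average distance is 13 to the sites of level at least $a$, and more than 14 to every other point. These homes are indifferent on the sites of higher levels. Hence $w_1,\dots,w_j$ is a cascade.

*The depth is at most $j$.* Let $w_1,\dots,w_l$ be any cascade with $l\ge2$, and let $i<l$. A home can be indifferent only between sites, and a site only between homes.

If the support of $w_i$ contained a site, then $O(w_{i+1})$ would consist of homes, and so the support would contain only sites. But then $O(w_i)$ would contain only sites, a contradiction. Hence $w_i$ is supported on homes, and $O(w_{i+1})$ consists of sites.

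For each $i\le l$, let $J_i$ be the smallest interval of levels containing the sites in $O(w_i)$. A home of level $a$ is indifferent on two or more sites only if they are all above level $a$ or all below it. So for $i<l$, no level represented in $w_i$ lies in $J_{i+1}$.

However, some level represented in $w_i$ lies in $J_i$. To see this, let $a$ be the highest represented level. One of the sites $y_a^\pm$ has average distance at most 13. Sites above level $a$ have average distance exactly 13. Sites at unrepresented levels below $a$ have average distance greater than 13. So some best site is at a represented level, and it belongs to $O(w_i)$ because $O(w_i)$ contains sites.

Therefore $J_1\supsetneq\dots\supsetneq J_l\ne\emptyset$, which gives $l\le j$. ∎

## 7 Discussion

For independently sampled agents, these results answer three questions raised in [1]. Single-peakedness is not needed, on the line or in any fixed Euclidean dimension. In finite spaces, the cost of privacy is determined by how many times a decision can pass from an indifferent group to a smaller one. Approximate DP with $\delta\le10^{-5}\epsilon$ does not improve the rates. In every setting of Table 1, optimizing fairness and welfare together costs at most a constant factor in minimax loss.

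Several questions remain. We have not determined the optimal dependence on $d$ in Theorem 3.1, and that mechanism is tuned to the failure probability $\beta$. The constants in Theorem 3.3 may be large, and we do not know the computational complexity of finding the depth. It would also be interesting to classify continuous non-Euclidean spaces, and to determine how much dependence between agents these guarantees can tolerate.

## References

[1] S. Fish, Y. A. Gonczarowski, J. Z. Tang, S. Vadhan. Tradeoffs in privacy, welfare, and fairness for facility location. FORC 2026. arXiv:2604.10443.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[3] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[4] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.

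[5] M. Haghifam, T. Steinke, J. Ullman. Private geometric median. arXiv:2406.07407.

[6] S. Kumar, D. Liu, K. Tian, C. Yang. Private geometric median in nearly-linear time. arXiv:2505.20189.

[7] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[8] C. Tzamos, E.-V. Vlatakis-Gkaragkounis, I. Zadik. Optimal private median estimation under minimal distributional assumptions. NeurIPS 2020.

[9] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

[10] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.

[11] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS 2021.

[12] D. Pujol, R. McKenna, S. Kuppam, M. Hay, A. Machanavajjhala, G. Miklau. Fair decision making using privacy-protected data. FAT* 2020.

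[13] C. Tran, F. Fioretto, P. Van Hentenryck, Z. Yao. Decision making with differential privacy under a fairness lens. IJCAI 2021.

[14] L. Xia. How likely are large elections tied? arXiv:2011.03791.

[15] A. Liu, Y. Lu, L. Xia, V. Zikas. How private are commonly-used voting rules? arXiv:1805.05750.

[16] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772.

[17] A. Caponnetto, A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. JMLR 7:2565–2583, 2006.

[18] G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

[19] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica 7, 1987.

[20] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 2006.

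[21] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[22] J. F. Sturm. Error bounds for linear matrix inequalities. SIAM J. Optim. 10, 2000.

[23] E. Hopf. The general temporally discrete Markoff process. J. Rational Mech. Anal. 3, 1954.

[24] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. Ann. of Math. 38, 1937.

[25] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 1952.
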